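# OPTIMAL ARCS THAT VIOLATE HAMILTON'S EQUATIONS ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian necessary condition for a convex-valued differential inclusion uses a generalized gradient in the state and costate jointly. Loewen and Rockafellar stated that it can be accompanied by a separated form, involving partial gradients. We show that the separated form can be incompatible with optimality. We construct a time-dependent Hamiltonian with one degree of freedom, arbitrarily close to $p^2/2$, for which every minimizer of the action satisfies $\dot p>-H_x$ almost everywhere, whatever its endpoints. This Hamiltonian is locally Lipschitz, everywhere differentiable, $C^1$ in $x$, and $C^2$ and uniformly convex in $p$. Its regularity is borderline: for continuous Hamiltonians that are Lipschitz in $x$, with $H_{pp}$ bounded and uniformly positive definite, joint continuity of $H_{pp}$ makes the separated form a valid necessary condition.

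**Key words.** Optimal control, differential inclusion, Hamiltonian inclusion, partial generalized gradient, resonance

**AMS subject classifications.** 49K21, 49J52, 70H05

This paper concerns the Hamiltonian necessary condition for the Mayer problem

$$(P)\qquad \text{minimize } \ell(x(a),x(b))\quad\text{subject to}\quad \dot x(t)\in F(t,x(t))\ \text{a.e.},\quad (x(a),x(b))\in S,$$

where the sets $F(t,x)$ are closed and convex but need not be bounded. Write $H_F(t,x,p)=\sup\{\langle p,v\rangle: v\in F(t,x)\}$. Under sub-Lipschitzian hypotheses, Loewen and Rockafellar [11, Thm. 4.3] proved that every solution has nontrivial multipliers satisfying

$$(J)\qquad (-\dot p,\dot x)\in\overline\partial H_F(t,x,p)\quad\text{a.e.},$$

where $\overline\partial$ is Clarke's generalized gradient in $(x,p)$. In [11, Remark 4.4.2] they state that the adjoint arc can also be taken to satisfy the separated inclusion

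$$(S)\qquad -\dot p\in\operatorname{co}\partial_xH_F(t,x,p),\qquad \dot x\in\partial_pH_F(t,x,p)\quad\text{a.e.}$$

This would be a useful improvement, since it reduces to Hamilton's equations whenever the Hamiltonian is continuously differentiable in each variable separately.

The derivation of (S) places the joint generalized gradient inside the product of the partial ones. That inclusion is not valid for general Lipschitz functions [5, Example 2.5.2], and it is easy to make (S) fail along one specially chosen arc (Example 5.2 below). One might still expect (S) to hold for differentiable Hamiltonians, or for typical boundary data, or at least on a set of times of positive measure.

A single example excludes all three possibilities. For each $\varepsilon>0$, Theorem 4.1 provides an everywhere differentiable Hamiltonian

$$H(t,x,p)=\tfrac12p^2+R(t,x,p),\qquad \sup|R|+\operatorname{Lip}R\le\varepsilon,\qquad |R_{pp}|\le\varepsilon,$$

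on $\mathbb R^3$, of class $C^1$ in $x$ and $C^2$ in $p$, such that **every minimizer of the action satisfies $\dot p>-H_x$ at almost every time.** Minimizers exist for all endpoints, yet no solution of Hamilton's equations is minimizing on any interval. The associated differential inclusion in the plane satisfies the hypotheses of [11, Thm. 4.3]. That theorem is unaffected, but (S) cannot be added to its conclusions.

The construction combines rails and resonance. A rail is a smooth curve in phase space across which $H_p$ varies like the square root of the displacement in $x$. Minimizers that stay close to a rail must lie exactly on it, and they violate Hamilton's equations while they do. Resonance brings them close. We show that a perturbation changing $H_{pp}$ by $O(m^{-2})$ can force all minimizers in a given region onto rails for a fraction of their time of order $m^{-1}$. Since $\sum m^{-2}$ converges and $\sum m^{-1}$ diverges, repeating this on finer and finer scales captures almost all of the time with a small total perturbation.

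Section 1 collects preliminary estimates. Section 2 treats rails, and Section 3 treats resonance. Section 4 proves the main result and translates it to problem (P). Section 5 gives a corrected form of (S), with an error term of sharp order, and compares our results with earlier work.

## 1. Setting and Preliminary Estimates

**Hypotheses.** We consider Hamiltonians on $\mathbb R\times\mathbb R^n\times\mathbb R^n$ satisfying the following condition, for some $\lambda>0$ and $\mu\in(0,1]$.

(A) $H$ is continuous, Lipschitz of rank $\lambda$ in $x$, and $C^2$ in $p$, with $\mu I\le H_{pp}\le\mu^{-1}I$.

By convexity, $H_p$ is then continuous. The Lagrangian $L(t,x,v)=\sup_p\{\langle p,v\rangle-H(t,x,p)\}$ also satisfies (A), with $v$ in place of $p$.

A *minimizer* is an absolutely continuous function $x$ on a compact interval that minimizes $\int L(t,x,\dot x)\,dt$ among arcs with the same endpoints. Tonelli's existence theorem supplies one for each choice of endpoints. Its *momentum* is $p=L_v(t,x,\dot x)$, and its *lift* is the curve $(t,x(t),p(t))$.

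**1.1. LEMMA.** *Under (A), the momentum of a minimizer has a representative that is Lipschitz of rank $\lambda$, and $\dot x=H_p(t,x,p)$.*

*Proof.* Compare $x$ with $x+\delta\varphi$, where $\varphi$ is smooth and vanishes at the endpoints. This gives

$$0\le\lambda|\delta|\int|\varphi|+\delta\int\langle p,\dot\varphi\rangle+O(\delta^2).$$

Hence $|\int\langle p,\dot\varphi\rangle|\le\lambda\int|\varphi|$, which proves the first assertion. The second is Legendre duality. □

**Moving Frames.** Given a Lipschitz curve $(\gamma(t),\nu(t))$, define the *frame Hamiltonian*

$$K(t,y,q)=H(t,\gamma+y,\nu+q)-H(t,\gamma,\nu)-\langle\dot\gamma,q\rangle+\langle\dot\nu,y\rangle. \tag{1.1}$$

Its conjugate $K^*(t,y,v)$ in the last variable differs from $L(t,\gamma+y,\dot\gamma+v)$ by a function of $t$ and the total derivative of $\langle\nu,y\rangle$. Thus $x$ is a minimizer for $H$ exactly when $y=x-\gamma$ minimizes $\int K^*$. The bounds on $K_{qq}$ give

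$$\frac\mu2\,|v-K_q(t,y,0)|^2\le K^*(t,y,v)+K(t,y,0)\le\frac1{2\mu}\,|v-K_q(t,y,0)|^2. \tag{1.2}$$

We also use Landau's inequality, which follows from Taylor's formula. If $|D|\le B_0$ and $\|D''\|\le B_2$ on the ball of radius $\sqrt{2B_0/B_2}$ about $0$, then

$$|D'(0)|^2\le 2B_0B_2. \tag{1.3}$$

**Admissible Hamiltonians.** From now until Section 5, $n=1$. Let $\mathcal D$ be the space of bounded Lipschitz functions $R(t,x,p)$ that are Fréchet differentiable everywhere, $C^1$ in $x$ for fixed $(t,p)$, and $C^2$ in $p$ for fixed $(t,x)$, with $R_{pp}$ bounded. Put

$$\|R\|=\sup|R|+\operatorname{Lip}R,\qquad [R]=\sup|R_{pp}|.$$

If $\sum(\|R_j\|+[R_j])<\infty$, then $\sum R_j$ lies in $\mathcal D$, and these derivatives can be computed term by term.

We call $H=\frac12p^2+R$ *admissible* if $R\in\mathcal D$ and $\|R\|,[R]\le\frac12$. Then (A) holds with $\lambda=\mu=\frac12$, and every minimizer obeys

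$$|\dot p|\le\tfrac12,\qquad |\dot x|\le|p|+\tfrac12. \tag{1.4}$$

## 2. Rails

Write $r(y)=\operatorname{sgn}(y)|y|^{1/2}$. Let $H$ be admissible and let $k,d>0$. A smooth curve $(\gamma,\nu)$ on an interval $J$ is a *$(k,d)$-trap* for $H$ if its frame Hamiltonian satisfies

$$|K(t,y,0)|\le\frac{k^2}{12}|y|,\qquad |K_q(t,y,0)-k\,r(y)|\le\frac k{20}|y|^{1/2}\qquad(t\in J,\ |y|\le d). \tag{2.1}$$

Throughout the paper, $M=4400$.

**2.1. LEMMA.** *Let $(\gamma,\nu)$ be a $(k,d)$-trap for $H$ on $J$. Let $H+R$ be admissible, with $R=R_p=0$ on the graph of the curve and $\|R\|\le k^2/1600$. Suppose $x$ is a minimizer for $H+R$ on $[t_1,t_2]\subseteq J$, with $|x-\gamma|\le d$ throughout and $|x-\gamma|\le\rho$ at both ends, where $0<\rho\le d$. Then*

$$(x,p)=(\gamma,\nu)\quad\text{for}\quad t_1+M\sqrt\rho/k<t<t_2-M\sqrt\rho/k.$$

*Proof.* We have $|R(t,\gamma+y,\nu)|\le\|R\|\,|y|$ and $[R]\le1$. Applying (1.3) to $D(q)=R(t,\gamma+y,\nu+q)-R(t,\gamma,\nu+q)$ gives

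$$|R_p(t,\gamma+y,\nu)|\le2\sqrt{\|R\|\,|y|}\le k|y|^{1/2}/20.$$

So the frame Hamiltonian $K$ of $H+R$ satisfies (2.1) with both denominators replaced by $10$. By (1.2),

$$K^*\ge\tfrac18(v-kr(y))^2-\big(\tfrac1{400}+\tfrac1{10}\big)k^2|y|.$$

Together with the upper bound in (1.2), this yields

$$-\frac k4\,r(y)v+\frac{k^2}{50}|y|\le K^*(t,y,v)\le2v^2+3k^2|y|\qquad(|y|\le d). \tag{2.2}$$

Put $y=x-\gamma$ and $\delta=\sqrt\rho/k$. We may assume $t_2-t_1\ge2M\delta$. Compare $y$ with the arc that goes linearly to $0$ in time $\delta$, rests there, and goes linearly to $y(t_2)$ in time $\delta$. By (2.2), that arc has action at most $10k\rho^{3/2}$.

The first term on the left of (2.2) is a total derivative, whose integral along $y$ is at most $k\rho^{3/2}$ in absolute value. Therefore

$$\int_{t_1}^{t_2}|y|\,dt\le550\,\rho\delta. \tag{2.3}$$

It follows that within $2200\,\delta=M\delta/2$ of each end there is a time at which $|y|\le\rho/4$. Repeat the argument between these two times, with $\rho/4$ and $\delta/2$ in place of $\rho$ and $\delta$, and continue. The total length discarded at each end is at most $M\delta$, and the right side of (2.3) tends to zero. Hence $y=0$ on the stated interval.

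Finally, $K_q(t,0,0)=0$ says that $\dot\gamma=(H+R)_p(t,\gamma,\nu)$. Strict convexity therefore gives $p=\nu$ on that interval. □

**2.2. DEFINITION.** A *rail* of an admissible Hamiltonian $H$ is a smooth curve $(\gamma,\nu)$ on a compact interval $J$ whose frame Hamiltonian satisfies

$$K(t,y,0)=\frac{k(t)^2}{16}\,y+O(y^2),\qquad K_q(t,y,0)=k(t)\,r(y)+O(|y|) \tag{2.4}$$

as $y\to0$, uniformly on $J$. Here $k$ is continuous on $J$ and positive in its interior.

We say that $H$ has *finite type* if it is $C^\infty$ outside the union $\mathcal S\subseteq\mathbb R^3$ of the graphs of a specified finite family of rails. An *extension of size $\lambda$* of such an $H$ is an admissible $H+R$ with $\|R\|\le\lambda$ and $R=R_p=0$ on $\mathcal S$.

Differentiating the first relation in (2.4) at $y=0$ shows that, at interior times of a rail,

$$\dot\nu+H_x(t,\gamma,\nu)=k(t)^2/16>0. \tag{2.5}$$

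The next lemma says that a minimizer cannot linger near a rail without being on it.

**2.3. LEMMA.** *Let $H$ have finite type and let $\delta>0$. There are $\rho,\lambda>0$ such that every minimizer for every extension of size $\lambda$ satisfies*

$$\operatorname{meas}\{t:\ 0<\operatorname{dist}((t,x(t),p(t)),\mathcal S)\le\rho\}\le\delta.$$

*Proof.* It suffices to treat one rail, defined on $J$. Choose a compact interval $J'$ in the interior of $J$ with $|J\setminus J'|<\delta/4$. For small $\rho$, the times outside $J'$ contribute at most $\delta/2$.

By (2.4), there are a number $d>0$ and a finite partition of $J'$ into closed intervals $J_i$ such that the rail is a $(k_i,d)$-trap on $J_i$. Take $\lambda=\min k_i^2/1600$.

If the lift is within $\rho$ of the rail at a time in $J_i$, then $|x-\gamma|+|p-\nu|\le C\rho$ at that time, where $C$ depends only on the rail. By (1.4), we may refine the partition so that, for all small $\rho$, this forces $|x-\gamma|\le d$ wherever $x$ is defined in $J_i$.

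Apply Lemma 2.1 between the first and last such times. The interval $J_i$ contributes at most $2M\sqrt{C\rho}/k_i$, and the sum of these contributions tends to zero with $\rho$. □

**The Profile of a Rail.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac13,\frac13)$. Put $\psi(z)=z\chi(z)$ and

$$G_0(y,q)=|y|\,\psi\big(q/r(y)\big),\qquad G_0(0,q)=0.$$

This function vanishes where $|q|\ge|y|^{1/2}/3$, so it is smooth away from the origin. For $y\ne0$ and $z=q/r(y)$,

$$\partial_yG_0=\operatorname{sgn}(y)\big(\psi(z)-\tfrac12z\psi'(z)\big),\qquad \partial_qG_0=r(y)\psi'(z),\qquad \partial_q^2G_0=\psi''(z).$$

These are bounded for $|y|\le1$. Since $|G_0|\le|q|\,|y|^{1/2}$, the function is differentiable at the origin, with derivative zero. It vanishes on both axes, so it is smooth in each variable separately.

For $0\le\alpha\le1$ define

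$$G(\alpha,y,q)=\alpha\,\chi(y)\,G_0(y,q)+\frac{\alpha^2}{16}\,\chi(y)^2\,y\,\chi(q).$$

Then $G$ is Lipschitz, everywhere differentiable, smooth in each variable separately, and supported in $|y|,|q|\le\frac13$. Moreover,

$$G(\alpha,y,0)=\frac{\alpha^2}{16}\chi(y)^2y,\qquad G_q(\alpha,y,0)=\alpha\chi(y)r(y). \tag{2.6}$$

Fix $C_0\ge1$ such that $\sup_{y,q}|G_{qq}|+\alpha\sup|\chi''|\le C_0\alpha$ for all $\alpha\in[0,1]$.

## 3. Resonance

We first study a periodic model, and then insert small copies of it into a Hamiltonian of finite type.

**The Model.** Let $m$ be a positive integer so large that

$$\eta:=100/m^2\quad\text{satisfies}\quad 2C_0\eta\le\tfrac14. \tag{3.1}$$

In particular, $\eta\le\frac18$ and $m>16$. For an integer $N$ to be chosen below, put

$$d_0=\eta/4000,\qquad \Lambda=4M/\eta,\qquad T=2+2N\Lambda,\qquad \Sigma=(17m+16)T\le18mT.$$

Divide $[0,\Sigma]$ into $m+1$ *free* intervals of length $16T$, alternating with $m$ *active* intervals of length $T$. Number the active intervals by the residues modulo $m$. Removing a unit interval from each end of an active interval leaves its *core*, which we divide into $2N$ *windows* of length $\Lambda$.

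For $l\in\mathbb Z$, let $\beta_l:[0,\Sigma]\to[0,1]$ be smooth, positive exactly in the interior of active interval $l$, and equal to $1$ on its core. We take $\beta_l$ to depend only on $l$ modulo $m$. Define

$$g(\alpha,y,q)=-\alpha\chi(q)\sin^2\pi y+\sum_{i\in\mathbb Z}G(\alpha,y-i,q)$$

and, for $A\in[\frac34,\frac54]$,

$$\mathcal K(s,y,q)=\frac A2q^2+\sum_{l\in\mathbb Z}g\Big(\eta\beta_l(s),\ y-\frac{Asl}m,\ q-\frac lm\Big). \tag{3.2}$$

At each point at most one term of this sum is nonzero. Hence

$$\big|\mathcal K-\tfrac A2q^2\big|\le2\eta,\qquad \tfrac12\le\mathcal K_{qq}\le2. \tag{3.3}$$

**3.1. LEMMA.** *The following holds if $N$ is large enough, depending only on $m$. Let $y$ be a Lipschitz arc on $[0,\Sigma]$ that minimizes $\int\mathcal K^*$ among Lipschitz arcs with the same endpoints. Then there are an integer $l$ and $N$ windows of active interval $l$, on each of which $y(s)-Asl/m$ stays within $d_0/2$ of a single integer.*

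*Proof.* Assume $T\ge m^2$. On each free interval $\mathcal K^*=v^2/(2A)$, so $y$ is affine there.

Let $Aq_-$ and $Aq_+$ be its slopes before and after some active interval. Translate $y$ by $\pm1$ on that interval, and compensate linearly on the two adjacent free intervals. Since $\mathcal K$ has period $1$ in $y$, the action changes by

$$\pm(q_--q_+)+\frac1{16AT}.$$

Both changes are nonnegative, so $|q_+-q_-|\le1/T$. The momenta on the free intervals therefore all lie within $m/T\le1/m$ of the first one. Choose $l$ so that they all lie within $2/m$ of $l/m$.

Pass to the frame moving along $(Asl/m,\ l/m)$, and continue to write $y$ and $\mathcal K$ for the transformed objects. Up to a function of $s$, which we discard, this only shifts the indices of the $\beta$'s in (3.2). Let $I$ denote active interval $l$. On its core,

$$\mathcal K=\tfrac A2q^2+g(\eta,y,q)\qquad\text{for }|q|\le\tfrac12.$$

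On the following free interval the momentum satisfies $|q_+|\le2/m$.

Put $\phi(y)=\eta\sum_i\chi(y-i)r(y-i)$. This function is periodic, has mean zero, and is bounded by $\eta$. On the core, (1.2) and (2.6) give

$$\mathcal K^*\ge\tfrac14(v-\phi)^2-\tfrac1{16}\phi^2+\eta\sin^2\pi y\ \ge\ \tfrac14v^2-\tfrac12\phi(y)v+\eta\sin^2\pi y, \tag{3.4}$$

and $\mathcal K^*(s,i,0)=0$ for each integer $i$. On the two unit intervals at the ends of $I$, (3.3) gives

$$\tfrac25v^2-2\eta\le\mathcal K^*\le\tfrac23v^2+2\eta.$$

So the last bound in (3.4) holds there too, after subtracting $1$.

Let $D$ be the increment of $y$ over $I$. Consider the competitor that moves to a nearest integer during the first unit of $I$, rests there throughout the core, and returns to its starting value during the last unit. Its action on $I$ is at most $2$. Let it make up the displacement $D$ linearly on the next free interval. The additional action there is

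$$q_+D+\frac{D^2}{32AT}\le\frac2m|D|+\frac1{16}\int_Iy'^2.$$

Since $|\int_I\phi(y)y'|\le1$, minimality implies

$$\int_I\Big(\frac3{16}y'^2+\eta\sin^2\pi y\Big)\le5+\frac2m|D|.$$

On the other hand, $\sqrt\eta=10/m$ gives

$$\int_I\Big(\frac18y'^2+\frac\eta2\sin^2\pi y\Big)\ge\frac5m\int_I|y'\sin\pi y|\ge\frac{10}{\pi m}(|D|-1)\ge\frac2m|D|-1.$$

Subtracting, we obtain a bound independent of $T$:

$$\int_I\big(y'^2+\eta\sin^2\pi y\big)\le100.$$

At least $N$ of the $2N$ windows contribute at most $100/N$ to this integral. On such a window, the oscillation of $y$ is at most $\sqrt{100\Lambda/N}$, and $\sin^2\pi y\le100/(N\eta\Lambda)$ at some point. The conclusion follows for large $N$. □

For each $m$ we now fix such an $N$, and with it $T$ and $\Sigma$.

**Inserting the Model.** The next result is the inductive step of the construction.

**3.2. PROPOSITION.** *Let $H=\frac12p^2+R_0$ have finite type, with $\|R_0\|,[R_0]\le\frac14$. Let $Q\subseteq\mathbb R^3\setminus\mathcal S$ be compact, let $m$ satisfy (3.1), and let $0<\delta\le\frac14$. There exist $h\in\mathcal D$, $\Delta\in(0,\delta)$, and $\lambda'>0$ with the following properties.*

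*(a) The function $h$ vanishes near $\mathcal S$, with $\|h\|\le\delta$ and $[h]\le2C_0\eta$. The Hamiltonian $H+h$ has finite type. Its rails are those of $H$ together with finitely many new ones, whose graphs are disjoint from $\mathcal S$.*

*(b) Let $t_0\in\Delta\mathbb Z$, and let $x$ be a minimizer on $[t_0,t_0+\Delta]$ for any extension of $H+h$ of size $\lambda'$. If its lift starts in $Q$, it lies on the new rails for a set of times of measure at least $\Delta/(100m)$.*

*Proof. Step 1: Fields of trajectories.* Choose a compact neighbourhood $Q'$ of $Q$ disjoint from $\mathcal S$. Choose $\zeta\in C_c^\infty(\mathbb R^3\setminus\mathcal S)$, with values in $[0,1]$, equal to $1$ near $Q'$. Then $H^0=\zeta H$ is smooth and compactly supported.

Consider the solutions of Hamilton's equations for $H^0$ that have momentum $c$ at time $t_0$. For $t-t_0$ small, uniformly in $t_0$ and $c$, exactly one of them has position $x$ at time $t$. Let $\xi(t,x,c)$ be its position at time $t_0$, and let $\sigma(t,x,c)$ be its momentum at time $t$. The functions $\xi-x$ and $\sigma-c$ vanish at $t=t_0$ and have derivatives of each order bounded uniformly in $t_0$.

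For parameters $\kappa,\theta>0$, put

$$w=\theta^2/\kappa,\qquad \tau=\theta/\kappa,\qquad \Delta=\Sigma\tau,\qquad \lambda'=\theta^3.$$

We shall fix $\kappa$ first and then take $\theta$ small. For $0\le t-t_0\le\Delta$, we have

$$\begin{gathered}\xi_x=1+O(\theta),\qquad \sigma_c=1+O(\theta),\qquad \sigma_x=O(\theta),\\ \xi_c=-(t-t_0)\big(H^0_{pp}(t_0,x,c)+O(\theta)\big).\end{gathered} \tag{3.5}$$

The last relation follows from $\xi_t=-H^0_p(t_0,x,c)$ at $t=t_0$.

Write $\xi^l,\sigma^l$ for these functions at $c=\theta l/m$. Let $(\gamma_{li},\nu_{li})$ be the solution starting from $(iw,\theta l/m)$ at time $t_0$.

*Step 2: The perturbation.* For $t_0\in\Delta\mathbb Z$ and $t=t_0+\tau s$, with $0\le s\le\Sigma$, define

$$\begin{aligned}h(t,x,p)={}&-\theta^2\zeta\sum_l\eta\beta_l(s)\,\chi\Big(\frac{p-\sigma^l}\theta\Big)\sin^2\frac{\pi\xi^l}w\\&+\theta^2{\sum_{l,i}}'\,G\Big(\eta\beta_l(s),\ \frac{x-\gamma_{li}(t)}w,\ \frac{p-\nu_{li}(t)}\theta\Big).\end{aligned} \tag{3.6}$$

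The primed sum runs over the pairs with $(t_0,iw,\theta l/m)\in Q'$. The corresponding curves $(\gamma_{li},\nu_{li})$, each restricted to its active interval, will be the new rails. There are finitely many of them.

For small $\theta$, the terms of the primed sum are supported where $\zeta=1$, so $h$ vanishes near $\mathcal S$. It also vanishes near each time in $\Delta\mathbb Z$. By the properties of $G$, the function $h$ belongs to $\mathcal D$ and is smooth off the new curves.

At a given time, only one residue class of indices $l$ is active. By (3.5), the corresponding functions $\sigma^l$ are spaced $\theta(1+O(\theta))$ apart. For fixed $l$, the curves $\gamma_{li}$ are spaced $w(1+O(\theta))$ apart. Thus terms with different $l$ have disjoint supports, as do distinct terms of the primed sum. Differentiation gives

$$|h|=O(\theta^2),\qquad |h_p|=O(\theta),\qquad |h_t|+|h_x|\le C\kappa+O(\theta),\qquad |h_{pp}|\le C_0\eta+O(\theta),$$

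where $C$ is independent of $\kappa$ and $\theta$. Fix $\kappa$ with $C\kappa\le\delta/2$. The bounds in (a) then hold for small $\theta$.

*Step 3: The new curves are rails and traps.* Each new curve solves Hamilton's equations for $H^0$, and $H=H^0$ near it. The first line of (3.6) is smooth and vanishes to second order on the curve. By (2.6), the expansions (2.4) therefore hold with

$$k(t)=\sqrt\kappa\,\eta\,\beta_l(s).$$

This completes the proof of (a).

On the core of the active interval, put $k=\sqrt\kappa\,\eta$ and consider $|y|\le d_0w$. There $|\xi^l-iw|\le2|y|$. The first line of (3.6) thus contributes at most

$$\theta^2\eta\,(2\pi y/w)^2\le40\,\kappa\eta d_0|y|=k^2|y|/100$$

to $|K(t,y,0)|$. It contributes nothing to $K_q(t,y,0)$, because $\chi=1$ near $0$. The contributions of $H^0$ are $O(y^2)$ and $O(|y|)$ respectively, with constants independent of $\theta$. Since $\frac1{16}+\frac1{100}<\frac1{12}$, each new rail is a $(k,d_0w)$-trap on its core when $\theta$ is small.

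*Step 4: Passage to the model.* Suppose that (b) fails along a sequence $\theta\to0$, for certain times $t_0$, extensions $H+h+R$, and minimizers $x$. Passing to a subsequence, we may assume that the initial points of the lifts converge in $Q$. Let $A\in[\frac34,\frac54]$ be the value of $H_{pp}$ at the limit.

Choose $i_0\in\mathbb Z$ and $l_0\in m\mathbb Z$ with

$$|x(t_0)-i_0w|\le w,\qquad |p(t_0)-\theta l_0/m|\le\theta.$$

Let $K$ be the frame Hamiltonian of $H+h+R$ along $(\gamma,\nu)=(\gamma_{l_0i_0},\nu_{l_0i_0})$, over all of $[t_0,t_0+\Delta]$. Rescale by setting

$$K^\theta(s,y,q)=\theta^{-2}K(t_0+\tau s,\,wy,\,\theta q),\qquad y^\theta(s)=w^{-1}(x-\gamma)(t_0+\tau s).$$

Since $w=\theta\tau$, the arc $y^\theta$ minimizes $\int(K^\theta)^*$. We may add to $K^\theta$ the function $\theta^{-2}(h+R)(t,\gamma,\nu)$ of $s$ alone, and we do so.

The contribution of $H$ to $K^\theta$ tends to $Aq^2/2$, by Taylor's formula and $w=O(\theta^2)$. The contribution of $R$ is at most $\theta$ in absolute value. For bounded $l,i,y$, (3.5) gives

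$$\begin{aligned}\xi^{l_0+l}(t,\gamma+wy)&=w\big(i_0+y-Asl/m+o(1)\big),&\quad \sigma^{l_0+l}(t,\gamma+wy)&=\nu+\theta\big(l/m+o(1)\big),\\ \gamma_{l_0+l,\,i_0+i}&=\gamma+w\big(i+Asl/m+o(1)\big),& \nu_{l_0+l,\,i_0+i}&=\nu+\theta\big(l/m+o(1)\big).\end{aligned} \tag{3.7}$$

Only boundedly many terms of (3.6) meet a given bounded set of $(s,y,q)$. For small $\theta$, the relevant pairs all occur in the primed sum, and $\zeta=1$ on that set. Consequently $K^\theta\to\mathcal K$ locally uniformly. By uniform convexity in $q$, the conjugates also converge locally uniformly.

Since $\Delta=O(\theta)$, (1.4) gives $x-\gamma=O(\theta)$ and $p-\nu=O(\theta)$. The function $H$ is smooth near $Q$, and $h_p+R_p=O(\theta)$. Hence $\dot x-\dot\gamma=O(\theta)$.

The arcs $y^\theta$ are therefore uniformly Lipschitz, and a subsequence converges uniformly to a Lipschitz arc $y$. This limit minimizes $\int\mathcal K^*$ among Lipschitz arcs. Indeed, convexity gives lower semicontinuity of the action, while any competitor can be given the endpoints of $y^\theta$ by adding an affine function tending to zero.

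*Step 5: Capture.* Apply Lemma 3.1 to $y$. By (3.7), for small $\theta$ there are $N$ windows on each of which $x$ stays within $d_0w$ of a new rail.

For small $\theta$ we also have $\|R\|\le\theta^3\le k^2/1600$. Lemma 2.1 puts the lift on that rail throughout the window, except for a time at each end of at most

$$M\sqrt{d_0w}/k=M\sqrt{d_0}\,\tau/\eta\le\Lambda\tau/4.$$

The total time on new rails is thus at least

$$N\Lambda\tau/2=(T-2)\tau/4\ge T\tau/5\ge\Delta/(90m).$$

This contradicts the choice of $x$. Hence (b) holds for all sufficiently small $\theta$. □

## 4. Failure of Hamilton's Equations

**The Main Result.** We now repeat Proposition 3.2, leaving the earlier rails undisturbed at each stage.

**4.1. THEOREM.** *For every $\varepsilon>0$ there is a Hamiltonian $H=\frac12p^2+R$ on $\mathbb R^3$ with the following properties.*

*(a) $H$ is Fréchet differentiable everywhere, $C^1$ in $x$ for fixed $(t,p)$, and $C^2$ in $p$ for fixed $(t,x)$.*

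*(b) $\sup|R|+\operatorname{Lip}R\le\varepsilon$ and $|H_{pp}-1|\le\varepsilon$.*

*(c) Every minimizer $x$, on any interval and with any endpoints, has a momentum $p$ satisfying*

$$\dot p(t)>-H_x(t,x(t),p(t))\qquad\text{for almost every }t.$$

*Proof.* Assume $\varepsilon\le\frac14$. Put $m_j=m_0+j$, with $m_0$ so large that

$$\sum_{j\ge1}200\,C_0/m_j^2\le\varepsilon.$$

Start with $H_0=\frac12p^2$ and $\mathcal S_0=\emptyset$.

Suppose that $H_{j-1}$ has been constructed, with its rails forming the set $\mathcal S_{j-1}$. Lemma 2.3, with $\delta=1/j$, supplies numbers $\rho_j,\lambda_j$. Apply Proposition 3.2 with $m=m_j$, with

$$Q_j=\{z\in[-j,j]^3:\operatorname{dist}(z,\mathcal S_{j-1})\ge\rho_j/2\},$$

and with

$$\delta_j=\min\Big\{\frac{\rho_j}{2j+4},\ \ 2^{-j}\min\{\varepsilon,\lambda_1,\dots,\lambda_j,\lambda'_1,\dots,\lambda'_{j-1}\}\Big\}.$$

This gives $h_j,\Delta_j,\lambda'_j$. Set $H_j=H_{j-1}+h_j$.

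The limit $H=\frac12p^2+\sum h_j$ satisfies (a) and (b). For $i>j$ the function $h_i$ vanishes near $\mathcal S_j$, so $H-H_j$ and its first derivatives vanish on $\mathcal S_j$. By the choice of $\delta_j$, the Hamiltonian $H$ is an extension of $H_{j-1}$ of size $\lambda_j$ and an extension of $H_j$ of size $\lambda'_j$.

Let $x$ be a minimizer for $H$ on an interval $I$, and put

$$z_j=\operatorname{meas}\{t\in I:(t,x(t),p(t))\notin\mathcal S_j\}.$$

Take $j$ so large that the lift lies in $[-j,j]^3$. By Lemma 2.3, the times at which it is farther than $\rho_j$ from $\mathcal S_{j-1}$ form a set $E_j$ of measure at least $z_{j-1}-1/j$.

By (1.4), the lift has speed at most $j+2$, so it moves less than $\rho_j/2$ in time $\Delta_j$. Consider the intervals $[i\Delta_j,(i+1)\Delta_j]$ that are contained in $I$ and meet $E_j$. On each of them the lift starts in $Q_j$. Their total length is at least

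$$z_{j-1}-1/j-2\Delta_j\ge z_{j-1}-3/j.$$

The new rails are disjoint from $\mathcal S_{j-1}$, so Proposition 3.2(b) gives

$$z_{j-1}-z_j\ge\frac{z_{j-1}-3/j}{100\,m_j}.$$

The left sides have a finite sum, whereas $\sum1/m_j=\infty$. The nonincreasing sequence $z_j$ must therefore tend to zero.

Thus, at almost every time, the lift lies on one of countably many rails. On the set of times at which it lies on a given rail $(\gamma,\nu)$, we have $p=\nu$, and hence $\dot p=\dot\nu$ almost everywhere. The later perturbations do not change $H_x$ on that rail, so (2.5) proves (c). □

**The Differential Inclusion.** Let $L$ be the Lagrangian of this Hamiltonian. For states $(x,z)\in\mathbb R^2$, define

$$F(t,x,z)=\{(v,u)\in\mathbb R^2:\ u\ge L(t,x,v)\}.$$

These sets are nonempty, closed, and convex. They depend continuously on $t$, and are Lipschitz of rank $\varepsilon$ in the state with respect to Hausdorff distance. In particular, $F$ is integrably sub-Lipschitzian in the large in the sense of [11, Definition 2.3].

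**4.2. COROLLARY.** *Consider problem (P) for this $F$, on any interval $[a,b]$, with cost $z(b)$ and arbitrary prescribed values of $x(a),z(a),x(b)$. A solution exists, and the hypotheses of [11, Thm. 4.3] hold. Nevertheless, for every solution and every function $P:[a,b]\to\mathbb R^2$ of bounded variation, the times at which $P$ is nonzero and satisfies (S) form a null set.*

*Proof.* The solutions are the pairs in which $x$ is a minimizer and $\dot z=L(t,x,\dot x)$. Let $p$ be the momentum of $x$, and let $E$ be the set of times in question.

The second relation in (S) says that $P$ is normal to $F$ at $(\dot x,\dot z)$. Thus, almost everywhere on $E$,

$$P=\alpha\,(p,-1),\qquad \alpha=-P_2>0.$$

At this costate, $H_F=\alpha H(t,\cdot,p)$, which is a $C^1$ function of the state. The first relation in (S) therefore reads $\dot\alpha=0$ and $\dot P_1=-\alpha H_x$.

Differentiating $P_1=\alpha p$ along $E$ gives $\dot p=-H_x$ almost everywhere on $E$. By Theorem 4.1, $E$ is null. □

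**4.3. Remarks.** 1. Theorem 4.1(c) also holds for Lipschitz arcs that are merely local minimizers in $W^{1,\infty}$. The proof of Lemma 1.1 applies to them, so they are $C^1$. On a short subinterval, a global minimizer with the same endpoints has derivative uniformly close to the chord slope, by (1.4) and the continuity of $H_p$. It is therefore an allowed competitor, and the given arc is a global minimizer on that subinterval.

2. Condition (J) cannot be restated with any subdifferential that reduces to the derivative at points of Fréchet differentiability. This excludes, for example, the Michel–Penot subdifferential [13].

3. The sum $\sum_{i=1}^nH(t,x_i,p_i)$ gives an example with $n$ degrees of freedom, in which every component of the adjoint equation fails almost everywhere along every minimizer.

## 5. Epilogue

**A Corrected Separated Inclusion.** In Theorem 4.1, $H_{pp}$ is uniformly close to a constant but is discontinuous on the rails. These discontinuities cannot be avoided.

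**5.1. THEOREM.** *Assume (A), in any dimension. Let $x$ be a minimizer with momentum $p$, and put*

$$\omega(t)=\limsup_{(y,q)\to0}\big\|H_{pp}(t,x(t)+y,p(t)+q)-H_{pp}(t,x(t),p(t)+q)\big\|.$$

*Then, for almost every $t$,*

$$\operatorname{dist}\big(-\dot p(t),\ \overline\partial_xH(t,x(t),p(t))\big)\le\lambda\,\omega(t)/\mu. \tag{5.1}$$

*In particular, the separated inclusion holds if $H_{pp}$ is continuous in $(x,p)$.*

*Proof.* Let $K$ be the frame Hamiltonian along $(x,p)$ itself. Apply (1.3) to

$$D(q)=H(t,x+y,p+q)-H(t,x,p+q).$$

Here $|D|\le\lambda|y|$ and $D'(0)=K_q(t,y,0)$. We obtain

$$|K_q(t,y,0)|^2\le\frac{2\lambda}\mu|y|,\qquad \limsup_{y\to0}\frac{|K_q(t,y,0)|^2}{|y|}\le2\lambda\,\omega(t). \tag{5.2}$$

For a unit vector $e$, define the bounded measurable function

$$f_e(t)=\limsup_{\delta\downarrow0}\ \frac1\delta\Big(\frac{|K_q(t,\delta e,0)|^2}{2\mu}-K(t,\delta e,0)\Big).$$

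The zero arc minimizes $\int K^*$, with value zero. Compare it with $\delta\varphi(t)e$, where $\varphi\ge0$ is a test function, and use the upper bound in (1.2). By (5.2), the terms involving $\dot\varphi$ are $O(\delta^{3/2})$. Dividing by $\delta$ and applying Fatou's lemma gives $\int\varphi f_e\ge0$. Hence $f_e\ge0$ almost everywhere.

By (5.2) and the definition of Clarke's generalized gradient, it follows that

$$0\le\frac{\lambda\omega(t)}\mu+\max\big\{\langle-\dot p(t)-u,e\rangle:\ u\in\overline\partial_xH(t,x(t),p(t))\big\}.$$

Outside a single null set this holds for a dense set of unit vectors $e$, and hence for all of them. Separation of convex sets gives (5.1). □

The order $\lambda\omega$ in (5.1) is attained. Take $H=\frac12p^2+G(\alpha,x,p)$ with $\alpha>0$ small. By (1.2) and (2.6),

$$L(x,v)\ge-\tfrac\alpha2\,\chi(x)r(x)v,\qquad L(0,0)=0.$$

The lower bound is a total derivative, so $x\equiv0$ is a minimizer. The left side of (5.1) is $\alpha^2/16$, while $\lambda$ and $\omega$ are both $O(\alpha)$.

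**An Elementary Example.** If one only wants (S) to fail along a single arc, the following suffices. It uses a total derivative of the kind present in [11, Example 5.2].

**5.2. EXAMPLE.** *Let*

$$F(x,z)=\{(v,u):\ |v|\le1,\ \ u\ge xv+|x|+x/2\}.$$

*The zero arc minimizes $z(1)$ subject to $x(0)=x(1)=z(0)=0$, but no nonzero adjoint arc satisfies (S).*

*Proof.* Since $\int x\dot x=0$, every admissible arc has $z(1)\ge\frac12\int|x|$. Along the zero arc, the second relation in (S) forces $P=(0,-\alpha)$ with $\alpha\ge0$. At this costate $H_F=-\alpha x/2$. The first relation in (S) then gives $0=\dot P_1=\alpha/2$. □

**Earlier Work.** The refinements of (J) due to Rockafellar [14] and Ioffe [10] reduce the amount of convexification. Clarke [6] and Vinter [15] extend Hamiltonian conditions to bounded nonconvex velocity sets. These conditions all use limits in which the state and costate vary together. Theorem 4.1 shows that the costate cannot be frozen in those limits.

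The closest positive results are those of Cannarsa and Wolenski [3], used also by Cannarsa, Frankowska, and Scarinci [2]. They obtain a separated inclusion when $H_F$ is semiconvex in $x$ and its gradient in $p$ is locally Lipschitz in $x$. Theorem 5.1 assumes neither property, but is confined to the uniformly convex class (A).

Hartman and Wintner [8] showed that solutions of the geodesic equations of a $C^1$ metric need not be locally minimizing. In that setting every minimizer still solves the equations. In Theorem 4.1 the minimizers and the solutions have no arc in common.

Several ideas in the construction have classical sources. Channelling minimizers along selected curves goes back to Hedlund [9]. The width $\sqrt\eta$ of a resonance of strength $\eta$ is the pendulum scaling used by Chirikov [4]. The locking of a range of momenta to one average velocity, which underlies Lemma 3.1, is familiar from Aubry–Mather theory [12]. Gratwick and Preiss [7] insert singularities successively to obtain a continuous Lagrangian with one highly irregular minimizer. The task here is to capture all minimizers at once, and this is what the uniform estimate in Proposition 3.2(b) accomplishes.

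Our proof uses dependence on $t$ to schedule the resonances. We do not know whether an autonomous Hamiltonian in higher dimension, with the same regularity, can have all its minimizers violate Hamilton's equations almost everywhere.
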